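# CROSS-VALIDATION WITH A NEARLY PARAMETRIC REMAINDER FOR ORDER-PRESERVING ROBUST SMOOTHERS

Claude

*Autonomous unpublished manuscript*

We study adaptation to the best of a family of nonlinear smoothers for which no asymptotic expansion is available. The smoothers are assumed only to be bounded, to preserve order, not to magnify a shift of the data, and to ignore the size of outliers. The design is arbitrary, and the regression function is bounded but otherwise arbitrary. The errors are independent, with a common unknown symmetric distribution whose density is positive and Lipschitz on a suitable compact interval. No moments are needed. Given polynomially many smoothers, and making polynomially many calls to them, we construct an estimate whose risk is at most $1+o(1)$ times the smallest leave-one-out risk in the family, plus $n^{-1+o(1)}$. The exponent $-1$ is best possible, whereas ordinary cross-validation can lose order $n^{-4/5}$ in the same setting. The method hides nested random sets of responses and imputes them repeatedly. For normal errors of known variance, a computationally inefficient variant has a remainder of order $(\log n)^{12}/n$ for all bounded smoothers with a bounded Lipschitz constant in the maximum norm.

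*Key words and phrases.* Cross-validation, imputation, kernel *M*-estimate, oracle inequality, robust smoothing.

## 1. Introduction and summary

Given data $(x_i,Y_i)$, $1\le i\le n$, the kernel *M*-estimate of a regression function $m$ at $x$ is a root $\theta$ of

$$\sum_i K\{(x-x_i)/h\}\,\psi_c(Y_i-\theta)=0,\tag{1.1}$$

where $K\ge0$ and $\psi_c$ is Huber's function with corner $c$ [Härdle and Gasser (1984)]. Hall and Jones (1990) proved that cross-validation can choose $h$ and $c$ together so as to minimise average squared error asymptotically. Their proof expands the estimate about $m$. It uses a univariate design, two derivatives of $m$ and of the design density, and a lower bound on $c$. A different robust smoother would need a different expansion, and for many of them none is known.

We ask whether such adaptation can be guaranteed from qualitative properties alone. The estimate (1.1), restricted to a bounded range, has three:

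- Raising a response never lowers the fit.
- Raising all responses by $t$ raises the fit by at most $t$.
- Moving a distant outlier further out has no effect.

Iterated medians, robust total variation estimates on graphs and robust isotonic estimates share these properties. Our main result is that they suffice. Suppose that $m$ is bounded and that the errors are symmetric, with an unknown density which is positive and Lipschitz on a compact interval specified in Section 2. Let $R(T)$ be the mean average squared error of the leave-one-out fitted values of a smoother $T$. For any polynomially large family of such smoothers we construct $\tilde m$ with

$$n^{-1}E\sum_i\{\tilde m_i-m(x_i)\}^2\le\{1+o(1)\}\min_T R(T)+n^{-1+o(1)}.\tag{1.2}$$

Thus $\tilde m$ is asymptotically as good as the best member whenever the best risk is at least $n^{-1+\eta}$ for some $\eta>0$. No method has a remainder $o(n^{-1})$. Ordinary cross-validation does not satisfy (1.2). Its excess can be of order $n^{-4/5}$, which is the size of the entire risk in the classical problem.

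The difficulty is that comparing risks of order $R$ on unused data requires more than $1/R$ responses to be hidden. This is a fraction $p$ of order at least $(nR)^{-1}$. Filling their places crudely may shift the fit by order $p$, which is negligible only if $R\gg n^{-2/3}$. We instead fill them from a preliminary fit, obtained in the same way with a larger set hidden.

The error of that fit has a part which is uniformly small and a part whose sum of squares is small. Order preservation reduces the first part by a factor of about $p$ in each round. The second part hardly changes the distribution of the data, because the imputed values are scattered among many genuine ones which the preliminary fit has not seen. After $k$ rounds the remainder is $n^{-2k/(2k+1)}$, up to logarithms.

For linear and affine smoothers, optimal selection is well understood [Li (1987), Bellec (2018)]. For nonlinear ones, Bellec and Zhang (2021) treat Stein's unbiased risk estimate under normal errors, with a remainder governed by the Jacobians of the estimates. General bounds for leave-one-out cross-validation assume quantitative stability; see Lei (2025) for a survey. Hold-out bounds for random designs [e.g., Wegkamp (2003)] compare with estimates computed from a reduced sample.

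The closest work for fixed designs is that of Chaudhuri and Chatterjee (2023), building on Chatterjee and Jafarov (2015). We take from them the idea of selecting within each fold and pasting the results together. Their bound has a leading constant greater than one, and it involves the error of a missing-data version of each estimator, which must be designed and analysed separately. To our knowledge, no bound like (1.2) has been published for a class of smoothers defined only by such qualitative conditions.

Several other ingredients are borrowed. Imputation of hidden entries appears in Wold (1978) and Batson and Royer (2019), and resampling of residuals in Efron (1979). Concealing synthetic observations among genuine ones is the idea behind the sample amplification of Axelrod, Garg, Sharan and Valiant (2020). Robust validation criteria are studied by Leung (2005), and selection by pairwise tests by Birgé (2006).

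Section 2 defines the imputed fits and bounds their squared error. Section 3 gives (1.2), together with a sharper bound for normal errors which does not need order preservation. Section 4 contains examples, and Sections 5 and 6 contain the proofs.

## 2. Squared error properties

Let

$$Y_i=m_i+\varepsilon_i,\qquad m_i=m(x_i),\qquad |m_i|\le B,\qquad 1\le i\le n.$$

The design points are fixed, and enter only through the smoothers. Fix $A>0$. The errors are independent and symmetric about zero, with common distribution function $F$. We assume that on $[-A-B-1,A+B+1]$ it has a density $f$ satisfying, for some $\kappa\ge1$,

$$\kappa^{-1}\le f\le\kappa,\qquad |f(u)-f(u')|\le\kappa|u-u'|.\tag{2.1}$$

Inequalities between vectors are read coordinatewise, and $[y]$ denotes $y$ with every coordinate truncated to $[-A,A]$. We consider maps $T:\mathbb R^n\to[-B,B]^n$ such that

$$T(y)\le T(y')\ \text{ if } y\le y',\qquad T(y+t\mathbf 1)\le T(y)+t\mathbf 1\ \text{ if } t\ge0,\tag{2.2}$$

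$$T(y)=T([y]),\tag{2.3}$$

$$T_i(y)\ \text{does not depend on } y_i.\tag{2.4}$$

Condition (2.4) says that $T_i$ is a leave-one-out fitted value. With $\|\cdot\|$ the Euclidean norm, put

$$R(T)=n^{-1}E\|T(Y)-m\|^2.$$

Constants $C$ and $n_0$ depend only on $A$, $B$ and $\kappa$.

Fix an integer $k\ge2$ and a number $L\ge\log n$. Let $D$ be the power of two with $L^{14}\le D<2L^{14}$, and let $J=\lceil\log_2n\rceil$. Attach independent labels $U_i$, uniform on $[0,1)$, to the observations. A *fold* of depth $j$, $0\le j\le J$, is a dyadic interval $v\subseteq[0,1)$ of length $2^{-j}$. Write $i\in v$ when $U_i\in v$, and put $\|t\|_v^2=\sum_{i\in v}t_i^2$.

We define fits $\hat m^{l,v}$, $1\le l\le k$, none of which uses the responses in $v$.

*Round 1.* Replace the responses in $v$ by zero and apply $T$. The result is $\hat m^{1,v}$.

*Round $l+1$.* Let $w$ be the fold containing $v$ whose length is $D^{2^{k-1-l}}$ times that of $v$. Form the residuals $Y_d-\hat m_d^{l,w}$, for $d$ in the half of $w$ which does not contain $v$. For each $i\in v$, replace $Y_i$ by $\hat m_i^{l,w}+e_i$, where the $e_i$ are drawn with replacement from these residuals. (Take $e_i=0$ if there are none.) Keep the original responses outside $v$, and apply $T$. The result is $\hat m^{l+1,v}$. It is defined whenever $w$ exists and $\hat m^{l,w}$ is defined.

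Put

$$\gamma_k=L^{10\cdot2^k}\,n^{-2k/(2k+1)}.$$

**THEOREM 2.1.** *Assume* (2.1)–(2.4), $|m_i|\le B$, $n\ge n_0$ *and* $\gamma_k\le1$. *There is a random partition* $\mathscr P$ *of* $[0,1)$ *into folds at which* $\hat m^{k,v}$ *is defined, such that*

$$n^{-1}E\sum_{v\in\mathscr P}\bigl\{\|\hat m^{k,v}-m\|_v^2+L^6\bigr\}\le(1+C/L)R(T)+\gamma_k.\tag{2.5}$$

Thus whole folds can be hidden almost without loss, even if every fold is charged $L^6$. The partition depends on $m$ and $F$, but we shall not need to find it.

## 3. Cross-validation

Let $T^1,\dots,T^M$ be smoothers, take $L=\log(nM)$, and let $\hat m^{k,v}_\lambda$ be the fits obtained from $T^\lambda$. Let $\rho(u)=u^2$ for $|u|\le L$ and $\rho(u)=2L|u|-L^2$ otherwise. The criterion on the fold $v$ is

$$\mathrm{CV}(v,t)=\sum_{i\in v}\rho(Y_i-t_i).$$

Start with the vector $t=0$. Visit, in order of increasing depth, the folds at which the fits of round $k$ are defined. At $v$, for $\lambda=1,\dots,M$ in turn, overwrite the coordinates of $t$ in $v$ by those of $t'=\hat m_\lambda^{k,v}$ if

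$$\mathrm{CV}(v,t)-\mathrm{CV}(v,t')>4L^2\|t-t'\|_v.\tag{3.1}$$

Let $\tilde m$ be the final vector. Its computation uses at most $4nkM$ calls to the smoothers, and no knowledge of $F$, $\kappa$, $A$ or $B$.

**THEOREM 3.1.** *Assume that* $|m_i|\le B$; *that the errors are independent, identically distributed and symmetric, and satisfy* (2.1); *and that each* $T^\lambda:\mathbb R^n\to[-B,B]^n$ *satisfies* (2.2)–(2.4). *Put* $\pi=P(|\varepsilon_1|\le L-2B)$. *Then for all* $n\ge n_0$ *and* $k\ge2$,

$$n^{-1}E\|\tilde m-m\|^2\le\pi^{-1}(1+C/L)\min_\lambda R(T^\lambda)+C\gamma_k.$$

Now fix $F$, $A$ and $B$, so that $\pi\to1$, and let $M$ be bounded by a power of $n$. Taking $k=\max(2,\lfloor\frac12\log_2\log n\rfloor)$ gives

$$\gamma_k=n^{-1+O(1/\log\log n)}.$$

This proves (1.2), uniformly over designs, regression functions and families.

The remainder cannot be $o(n^{-1})$. To see this, take normal errors and the two constant smoothers $0$ and $n^{-1/2}\mathbf 1$, and let $m$ equal one of them. The best risk is zero, but the two cases cannot be distinguished with error probability tending to zero.

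For normal errors, conditions (2.2)–(2.4) can be replaced by a Lipschitz condition, and the loss reduced to a power of the logarithm.

**THEOREM 3.2.** *Assume that* $|m_i|\le B$ *and that the errors are independent* $N(0,1)$. *Let* $T^\lambda:\mathbb R^n\to[-B,B]^n$, $1\le\lambda\le M$, *satisfy*

$$\|T^\lambda(y)-T^\lambda(y')\|_\infty\le\Lambda\|y-y'\|_\infty,\tag{3.2}$$

*where* $\Lambda\ge1$. *There is a randomised estimate* $\tilde m$, *depending on* $B$ *and* $\Lambda$, *such that for* $n\ge n_0$,

$$n^{-1}E\|\tilde m-m\|^2\le(1+C/L)\min_\lambda R(T^\lambda)+C\Lambda L^{12}/n.$$

*Here* $C$ *and* $n_0$ *depend only on* $B$.

Condition (2.2) implies (3.2) with $\Lambda=1$. Since (2.4) is not assumed in Theorem 3.2, $R(T^\lambda)$ may there be the risk of the ordinary full-sample fit.

These results have some limitations. They concern expected error and finite families. The estimate $\tilde m$ is assembled from imputed fits, and need not be a single member of the family applied to the original data. In these respects they differ in kind from the theorem of Hall and Jones. The powers of $L$ are generous, and we make no claim about moderate samples. The construction in Theorem 3.2 uses an exhaustive search.

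## 4. Examples

*Kernel M-estimates.* Let $a_{ih}\ge0$ be any weights determined by the design. Let $\psi$ be nondecreasing, and constant on each side of $[-c_0,c_0]$. Put

$$T_i(y)=\sup\Bigl\{\theta\in[-B,B]:\sum_{h\ne i}a_{ih}\psi(y_h-\theta)\ge0\Bigr\},$$

with $\sup\emptyset=-B$. Then (2.2)–(2.4) hold for any $A>B+c_0$. This covers (1.1) for all $0\le c\le c_0$, including the median, and with any bandwidths in any dimension. Three rounds already give a remainder $o(n^{-4/5})$.

Suppose that the $x_i$ form a random sample independent of the errors. We may then condition on them and afterwards take expectations. The expectation of $R(T)$ is the mean integrated squared error at sample size $n-1$, weighted by the design distribution.

*Penalised estimates.* Let $T_i(y)$ be the $i$th coordinate of the largest minimiser over $[-B,B]^n$ of

$$\sum_{h\ne i}\varrho(y_h-t_h)+\sum_{h,d}\phi_{hd}(t_h-t_d).$$

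Here $\varrho$ is convex, and affine on each side of $[-c_0,c_0]$. Each $\phi_{hd}$ is convex, lower semicontinuous and finite at zero, and may take the value $+\infty$. The objective is submodular in $t$ and has decreasing differences in $(t,y)$. By Topkis (1978), its largest minimiser exists, and does not decrease when $y$ increases or the box is translated upwards. This gives (2.2). Truncating $y$ at $A>B+c_0$ changes the objective by a constant, which gives (2.3).

Huber and quantile versions of total variation denoising on any graph are of this form. So are the corresponding versions of Laplacian smoothing, and of isotonic and Lipschitz regression.

*Compound smoothers.* Properties (2.2) and (2.3) are preserved by composition, averaging and coordinatewise medians. Condition (2.4) can then be arranged by replacing $y_i$ with the median of its neighbours when computing $T_i$. Iterated running medians are included.

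*Failure of ordinary cross-validation.* Our last example is a regression version of the majority example of Kearns and Ron (1999); see also Nachum, Urbanke and Weinberger (2026). Take $m=0$, standard normal errors and $A=B=1$. Put $q=\lfloor n^{2/5}\rfloor$, and form $N=\lfloor n/(q+1)\rfloor\sim q^{3/2}$ blocks of $q+1$ indices. Let

$$T_i(y)=q^{-1}\Bigl[\sum_{h\ne i}[y_h]\Bigr],$$

where the sum is over the block of $i$, and let $T_i=0$ at any leftover index. Both $T$ and the zero smoother satisfy (2.2)–(2.4). The criterion $\sum_i\{Y_i-T_i(Y)\}^2$ prefers $T$ to zero whenever $\sum_i\varepsilon_iT_i>n/q^2$, and $n/q^2\sim q^{1/2}$.

For one block, write $V=\sum\varepsilon_iT_i$ and $S=\sum[\varepsilon_i]$. Then $EV=0$ and $EV^4=O(1)$. On $\{|S|>2\}$ we have $V=q^{-1}\operatorname{sgn}(S)\sum\varepsilon_i$. By the bivariate central limit theorem and uniform integrability, $q^{1/2}E(V;|S|>2)$ has a positive limit. The Berry–Esseen theorem gives $P(|S|\le2)=O(q^{-1/2})$. Since

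$$\{E(V;|S|>2)\}^2=\{E(V;|S|\le2)\}^2\le EV^2\,P(|S|\le2),$$

it follows that $N\,EV^2\ge c'q$ for some $c'>0$ and all large $n$.

The blocks are independent, and $N\,EV^4/(N\,EV^2)^2\to0$. By Lyapunov's theorem, $T$ is therefore selected with probability bounded away from zero. Also $q^2n^{-1}\|T(Y)\|^2\to1$ in probability. Hence the selected smoother has risk at least a constant multiple of $n^{-4/5}$, although the best risk is zero.

## 5. Proofs for Section 2

We set up notation, prove Theorem 2.1 from three lemmas, and then prove the lemmas. Throughout, $n$ is large. Put $Z_i=T_i(Y)-m_i$ and $Q=\sum_iEZ_i^2=nR(T)$.

Generate the resampled residuals from independent uniform variables, one for each round, fold and index. Let $\mathscr F_v^l$ be generated by the set $\{i:i\in v\}$, the pairs $(U_h,Y_h)$ with $h\notin v$, and the resampling variables of rounds up to $l$. These $\sigma$-fields increase as $l$ increases or $v$ shrinks. By induction, $\hat m^{l,v}$ is $\mathscr F_v^l$-measurable. Given $\mathscr F_v^l$, the variables $U_h,Y_h$ for $h\in v$ are independent, with $U_h$ uniform on $v$ and $Y_h$ having its original distribution.

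Let $j_0$ be the least integer with $2^{j_0}\ge D^{2^{k-1}}n^{1/(2k+1)}$. Since $D\le L^{15}$ and $\gamma_k\le1$, we have $k\le j_0\le J\le2L$. Fix a fold $v$ of depth $j$, where $j_0\le j\le J$. Its fit is built along folds $v_1\supset\cdots\supset v_k=v$, of lengths

$$p_l=2^{-j}D^{2^{k-l}-1}.$$

For $l<k$, let $v_l'$ be the half of $v_l$ containing $v_{l+1}$, and let $v_l''$ be the other half. Let $G_l$ be the distribution function from which residuals are drawn in round $l+1$. Define

$$r=2^jL^9,\qquad s=(r/n)^{1/2},\qquad \alpha_l=2p_{l+1}/p_l,\qquad b_1=\kappa p_1,$$

$$t_l=2\kappa^2\alpha_l(b_l+2s),\qquad b_{l+1}=\tfrac12\kappa^2p_lt_l=2\kappa^4p_{l+1}(b_l+2s).$$

The lengths were chosen so that $p_{l+1}^2/p_l=2^{-j}/D$. Hence

$$\alpha_l\le2/D,\qquad \alpha_l^2p_lr\le4L^{-5}.\tag{5.1}$$

Put $q=2\kappa^4p_1$, so that $q\le L^{-13}2^{j_0-j}n^{-1/(2k+1)}$. Induction gives $b_l\le q^l+4qs$. Since $s\le L^5$, we obtain

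$$b_l\le1,\qquad t_l\le1,\qquad nb_k^2\le2nq^{2k}+32q^2r\le2^{j_0}.\tag{5.2}$$

For $l<k$, define

$$X_l=\sum_{i\in v_l}\bigl(|\hat m_i^{l,v_l}-m_i|-b_l\bigr)_+^2,$$

$$\mathscr A_l=\Bigl\{X_l\le p_lr,\ \sup_{|u|\le A+B}|G_l(u)-F(u)|\le\kappa(b_l+4s)\Bigr\}\in\mathscr F^l_{v_l'}.$$

Finally, let $Y^{l\pm}_h=Y_h\pm t_lI(h\in v_l')$, and for $\beta\ge0$ put

$$H_{il}(\beta)=\{T_i(Y^{l+})-m_i-\beta\}_+^2+\{m_i-T_i(Y^{l-})-\beta\}_+^2.$$

**PROOF OF THEOREM 2.1.** Call $v$ *good* if its event $\mathscr A_{k-1}$ occurs, and *bad* otherwise. Begin with all folds of depth $j_0$, and keep halving any bad fold of depth less than $J$. Let $\mathscr P$ be the resulting partition. Let $N$ be the number of bad folds of depths $j_0,\dots,J$. Each halving adds one fold, and so by Lemma 5.3,

$$|\mathscr P|\le2^{j_0}+N,\qquad EN\le2k(J+1)L^{-9}(Q+1)\le CL^{-7}(Q+1).\tag{5.3}$$

Bad members of $\mathscr P$ have depth $J$. The number $n_v$ of indices in a fold of that depth is binomial with mean at most one, so $E(n_v-L)_+\le Ee^{n_v-L}\le6/n$. The bad members therefore contribute at most

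$$4B^2(L\,EN+12)\tag{5.4}$$

to the expected sum of squared errors.

Let $\mathscr B_v$ be the event that $v$ is good and belongs to $\mathscr P$. It says that $v$ is good and that all its proper ancestors of depth at least $j_0$ are bad. For an ancestor of $v$, the fold corresponding to $v'_{k-1}$ contains $v'_{k-1}$. Hence $\mathscr B_v\in\mathscr F^{k-1}_{v'_{k-1}}$, and Lemma 5.2 applies to $\mathscr B_v$ with $l=k-1$ and $\beta=0$.

Write $H_{i,k-1}(0)=Z_i^2+\Delta_{iv}$. Order preservation gives $\Delta_{iv}\ge0$. By Lemma 5.1,

$$E(\Delta_{iv};\,i\in v)\le2^{-j}(2b_kE|Z_i|+2b_k^2).$$

For each $i$, the events $\mathscr B_v\cap\{i\in v\}$ are disjoint as $v$ varies. Summing over $i$ and $v$ and using (5.2), we find that

$$\begin{aligned}\sum_vE\bigl(\|\hat m^{k,v}-m\|_v^2;\mathscr B_v\bigr)&\le e^{1/L}\Bigl[Q+2(J+1)\bigl\{(2^{j_0}Q)^{1/2}+2^{j_0}\bigr\}\Bigr]+4B^2n(J+1)e^{-L^2}\\&\le(1+C/L)Q+CL^32^{j_0}.\end{aligned}$$

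Together with (5.3) and (5.4), this bounds $n$ times the left side of (2.5) by $(1+C/L)Q+CL^62^{j_0}$. The last term is at most $L^{7+15\cdot2^{k-1}}n^{1/(2k+1)}\le n\gamma_k$. □

**LEMMA 5.1.** *We have* $EX_1\le p_1Q$. *For* $l<k$, *the variable* $H_{il}(\beta)$ *is independent of* $U_i$, *and*

$$EH_{il}(\beta)\le E\{(Z_i+b_{l+1}-\beta)_+^2+(-Z_i+b_{l+1}-\beta)_+^2\}.$$

**PROOF.** For $-A\le y<A$, the distribution function of $[Y_h\pm t]$ at $y$ is $F(y-m_h\mp t)$. If $0\le t\le1$, then by (2.1) it differs from $F(y-m_h)$ by at least $t/\kappa$ and at most $\kappa t$. This gives the following fact.

(∗) If $t\le1$, a law on $[-A,A]$ whose distribution function is within $t/\kappa$ of $F(\cdot-m_h)$ on $[-A,A)$ lies stochastically between the laws of $[Y_h-t]$ and $[Y_h+t]$.

The variables $[Y_h^{l+}]$, $h\ne i$, are independent of one another and of $U_i$. Since $P(h\in v_l')=p_l/2$, their distribution functions are within $\kappa p_lt_l/2=b_{l+1}/\kappa$ of $F(\cdot-m_h)$. By (∗) and (2.2)–(2.4), $T_i(Y^{l+})$ is stochastically no larger than $T_i(Y)+b_{l+1}$. Likewise, $T_i(Y^{l-})$ is stochastically no smaller than $T_i(Y)-b_{l+1}$. This proves the assertions about $H_{il}$.

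In round 1, the truncated inputs with $h\ne i$ are again independent of one another and of $U_i$. Their distribution functions are within $p_1=b_1/\kappa$ of $F(\cdot-m_h)$. The same argument gives

$$E\{(|\hat m_i^{1,v_1}-m_i|-b_1)_+^2;\,i\in v_1\}\le p_1EZ_i^2.$$

Now sum over $i$. □

**LEMMA 5.2.** *Let* $l<k$, *and let* $\mathscr A\in\mathscr F^l_{v_l'}$ *be contained in* $\mathscr A_l$. *For every* $i$ *and* $\beta\ge0$,

$$E\bigl\{(|\hat m_i^{l+1,v_{l+1}}-m_i|-\beta)_+^2;\ \mathscr A,\ i\in v_{l+1}\bigr\}\le e^{1/L}E\{H_{il}(\beta);\ \mathscr A,\ i\in v_{l+1}\}+4B^2e^{-L^2}p_{l+1}.$$

**PROOF.** Condition on $\mathscr F^l_{v_l'}$ and on $i\in v_{l+1}$, and suppose that $\mathscr A$ occurs. Write $\theta_h=\hat m_h^{l,v_l}$ and $\alpha=\alpha_l$. For $|\theta|\le B$, let $\mu_\theta$ be the law of $[\theta+\varepsilon_1]$. Its density on $(-A,A)$ and its two atoms are each at least $\kappa^{-1}$, and are $\kappa$-Lipschitz in $\theta$. Therefore, as measures,

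$$|\mu_\theta-\mu_{\theta'}|\le\kappa^2|\theta-\theta'|\,\mu_{m_h}.\tag{5.5}$$

Consider the inputs to $T$ in round $l+1$. Those outside $v_l'$ are fixed by the conditioning, and the $i$th is irrelevant by (2.4). For $h\in v_l'$, $h\ne i$, the truncated inputs are independent, with laws

$$\nu_h=(1-\alpha)\mu_{m_h}+\alpha\chi_h,$$

where $\chi_h$ is the law of $[\theta_h+e]$ and $e$ has distribution $G_l$.

Let $\bar\theta_h$ be the point of $[m_h-b_l,m_h+b_l]$ nearest to $\theta_h$. It lies in $[-B,B]$. Put $u_h=\theta_h-\bar\theta_h$, so that $\sum u_h^2\le p_lr$, and define

$$\nu_h'=\nu_h+\alpha(\mu_{\bar\theta_h}-\mu_{\theta_h}).$$

Since $\nu_h\ge\mu_{m_h}/2$, inequality (5.5) shows that $d\nu_h'=(1+\zeta_h)\,d\nu_h$, where $\int\zeta_h\,d\nu_h=0$ and $|\zeta_h|\le2\kappa^2\alpha|u_h|$. By (5.1),

$$V:=\sum_h(2\kappa^2\alpha u_h)^2\le16\kappa^4L^{-5}.$$

In particular $|\zeta_h|\le\frac12$, and each $\nu_h'$ is a probability measure.

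Let $\nu$ and $\nu'$ be the two product measures. Then $\log(d\nu/d\nu')\le V-\sum\zeta_h$, and $V\le(2L)^{-1}$. By Hoeffding's inequality,

$$\nu\{\log(d\nu/d\nu')>1/L\}\le\exp\{-1/(8L^2V)\}\le e^{-L^2}.$$

Thus every function $\varphi$ with $0\le\varphi\le4B^2$ satisfies

$$\int\varphi\,d\nu\le e^{1/L}\int\varphi\,d\nu'+4B^2e^{-L^2}.\tag{5.6}$$

At $y\in[-A,A)$, the distribution function of $\nu_h'$ differs from $F(y-m_h)$ by

$$\alpha\{G_l(y-\theta_h)-F(y-\theta_h)\}+\alpha\{F(y-\bar\theta_h)-F(y-m_h)\}.$$

On $\mathscr A_l$ this is at most $2\kappa\alpha(b_l+2s)=t_l/\kappa$ in absolute value. By (∗), $\nu_h'$ lies stochastically between the laws of $[Y_h-t_l]$ and $[Y_h+t_l]$. These are the conditional laws of $[Y_h^{l-}]$ and $[Y_h^{l+}]$.

Apply (5.6) to $\varphi=(T_i-m_i-\beta)_+^2+(m_i-T_i-\beta)_+^2$. The first term is nondecreasing in the inputs and the second is nonincreasing. Hence $\int\varphi\,d\nu'$ is at most the conditional expectation of $H_{il}(\beta)$. Integrating over $\mathscr A\cap\{i\in v_{l+1}\}$ completes the proof. □

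**LEMMA 5.3.** *The probability that* $\mathscr A_{k-1}$ *fails is at most* $2k(Q+1)/r$.

**PROOF.** Let $\mathscr A_0$ be the sure event. We have $E(X_l;\mathscr A_{l-1})\le p_l(2Q+1)$ for $1\le l<k$. For $l=1$ this follows from Lemma 5.1, and for $l>1$ from Lemmas 5.1 and 5.2 with $\beta=b_l$. Consequently,

$$P(X_l>p_lr,\ \mathscr A_{l-1})\le(2Q+1)/r.\tag{5.7}$$

The fold $v_l''$ contains at least $np_l/4$ indices, except with probability at most $e^{-np_l/16}\le e^{-D/32}$. Suppose that it does, and that $X_l\le p_lr$. Condition on $\mathscr F^l_{v_l}$ and on all the labels. The residuals are $\varepsilon_d-\delta_d$, $d\in v_l''$, where the $\varepsilon_d$ are independent with distribution $F$ and the numbers $\delta_d=\hat m_d^{l,v_l}-m_d$ are fixed. By the Cauchy–Schwarz inequality, the average of the $|\delta_d|$ is at most $b_l+2s$.

For $|u|\le A+B$ we have $|F(u+\delta)-F(u)|\le\kappa|\delta|$. This follows from (2.1) if $|\delta|\le1$, and is trivial otherwise. So the conditional mean of $G_l(u)$ is within $\kappa(b_l+2s)$ of $F(u)$. By Hoeffding's inequality, $G_l(u)$ is within $s$ of that mean, except with probability at most $2e^{-p_lr/2}\le2e^{-L^9/2}$.

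Apply this on a grid in $[-A-B,A+B]$ of at most $Cn$ points, which includes the endpoints and has mesh at most $1/n\le s$. Monotonicity of $G_l$ then gives the second condition in $\mathscr A_l$. The exceptional probabilities total at most $1/r$, because $n\le e^L$ and $r\le2nL^9$. With (5.7), this gives $P(\mathscr A_{l-1}\setminus\mathscr A_l)\le2(Q+1)/r$. Now sum over $l$. □

## 6. Proofs for Section 3

**PROOF OF THEOREM 3.1.** If $\gamma_k>1$ the result is trivial, since the average squared error is at most $4B^2$. Assume therefore that $\gamma_k\le1$. For large $n$, (2.1) gives $\pi\ge\kappa^{-1}$.

Let $\Phi(u)=E\{\rho(\varepsilon_1-u)-\rho(\varepsilon_1)\}$, which is finite because $\rho$ is $2L$-Lipschitz. Symmetry gives $\Phi'(0)=0$. Moreover $\Phi'$ is Lipschitz, with derivative $2P(|\varepsilon_1-u|\le L)$ almost everywhere. Hence $\Phi_v(t)=\sum_{i\in v}\Phi(t_i-m_i)$ satisfies

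$$\pi\|t-m\|_v^2\le\Phi_v(t)\le\|t-m\|_v^2,\qquad t\in[-B,B]^n.\tag{6.1}$$

Whenever (3.1) is examined at $v$, each of the two vectors agrees on $v$ with zero or with some $\hat m_\lambda^{k,w}$, where $w\supseteq v$. There are at most $M(J+1)+1$ such vectors, and all are $\mathscr F_v^k$-measurable. For any two of them, Hoeffding's inequality conditional on $\mathscr F_v^k$ shows that

$$\bigl|\mathrm{CV}(v,t)-\mathrm{CV}(v,t')-\Phi_v(t)+\Phi_v(t')\bigr|\le4L^2\|t-t'\|_v,\tag{6.2}$$

except with probability at most $2e^{-2L^2}$. There are at most $4n$ folds, and $nM=e^L$. So (6.2) holds for all folds and pairs with probability at least $1-e^{-L^2}$. We work on this event.

An overwrite at $v$ lowers $\Phi_v$. If instead $t'$ is refused, then by (6.1) and (6.2),

$$\Phi_v(t)-\Phi_v(t')\le8L^2\|t-t'\|_v\le8L^2\pi^{-1/2}\{\Phi_v(t)^{1/2}+\Phi_v(t')^{1/2}\}.$$

In either case, just after $t'$ has been examined, the current vector satisfies $\Phi_v(t)^{1/2}\le\Phi_v(t')^{1/2}+8L^2\pi^{-1/2}$. Every later overwrite is on a fold contained in $v$ or disjoint from it, and so cannot raise $\Phi_v$. Consequently, for all visited $v$ and all $\lambda$ simultaneously,

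$$\pi\|\tilde m-m\|_v^2\le(1+1/L)\|\hat m_\lambda^{k,v}-m\|_v^2+CL^5.$$

Choose $\lambda$ to minimise $R(T^\lambda)$, and sum over the partition which Theorem 2.1 provides for $T^\lambda$. Then take expectations and use (2.5). The exceptional event adds at most $4B^2e^{-L^2}\le C\gamma_k$ to the risk. □

**PROOF OF THEOREM 3.2.** We split the data by randomisation, as in Nemirovski (2000). Adding an independent $n$-dimensional Brownian bridge to $\tau Y$ gives a Brownian motion $W(\tau)$, $0\le\tau\le1$, with drift $m$ and $W(1)=Y$. Let $\mathscr G_\tau$ be its filtration, let $\omega$ be an independent $N(0,I)$ vector, and put $\beta=1/(4\Lambda)$. In the analysis, $T$ denotes the member with smallest risk, and $Q=nR(T)$.

*A preliminary estimate.* Let $\Gamma=[-B,B]^n\cap n^{-1}\mathbb Z^n$. For each $\lambda$ and each power of two $r\in[1,32B^2n+16]$, define

$$\Theta_{\lambda r}=\Bigl\{\theta\in\Gamma:\ P_\omega\bigl(\|T^\lambda\{W(1-\beta)+\beta\theta+\beta^{1/2}\omega\}-\theta\|^2\le r\bigr)\ge\tfrac12\Bigr\}.$$

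By Lemma 6.1, this finite $\mathscr G_{1-\beta}$-measurable set has a $4r^{1/2}$-net $\mathscr N_{\lambda r}\subseteq\Gamma$ with at most $\exp\{C(\beta r+1)L\}$ points. List the points of all these nets, with repetitions. Give a point of $\mathscr N_{\lambda r}$ the weight $\Delta$ equal to $\log|\mathscr N_{\lambda r}|$ plus the logarithm of the number of pairs $(\lambda,r)$. Then $\sum e^{-\Delta}\le1$.

Put $X=E\{\|T(Y)-m\|^2\mid\mathscr G_{1-\beta}\}$, so that $EX=Q$ and $X\le4B^2n$. Choose $m^\circ\in\Gamma$ with $\|m^\circ-m\|_\infty\le1/n$. By Markov's inequality and (3.2), $m^\circ$ belongs to the set $\Theta_{\lambda r}$ of $T$ whenever $r\ge4X+8$. So the list contains a point $\theta^*$ with

$$\|\theta^*-m\|^2+\Lambda\Delta(\theta^*)\le CL(X+\Lambda).$$

Now $(2/\beta)\{W(1-\beta/2)-W(1-\beta)\}=m+\xi$, where $\xi$ is $N(0,8\Lambda I)$ and independent of $\mathscr G_{1-\beta}$. Let $\tilde\theta$ minimise $\|m+\xi-\theta\|^2+32\Lambda\Delta(\theta)$ over the list. Comparison with $\theta^*$ gives

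$$\begin{aligned}\tfrac12\|\tilde\theta-m\|^2\le{}&\|\theta^*-m\|^2+32\Lambda\Delta(\theta^*)-2\langle\xi,\theta^*-m\rangle\\&+\max_\theta\bigl\{2\langle\xi,\theta-m\rangle-\tfrac12\|\theta-m\|^2-32\Lambda\Delta(\theta)\bigr\}.\end{aligned}$$

For fixed $d$, the variable $\exp\{(2\langle\xi,d\rangle-\frac12\|d\|^2)/(32\Lambda)\}$ has mean one. By Jensen's inequality, the maximum therefore has nonpositive conditional expectation. It follows that

$$E\|\tilde\theta-m\|^2\le CL(Q+\Lambda).\tag{6.3}$$

*Imputation.* For $p=2^{-j}\beta/2$, $0\le j\le\lceil2L\rceil$, define

$$Y^p=W(1-p)+p\tilde\theta+p^{1/2}\omega.$$

Given $\mathscr G_{1-\beta/2}$, both $Y^p$ and $Y$ are normal with covariance $(\beta/2)I$, and their means differ by $p(\tilde\theta-m)$. Under the law of $Y^p$, the log likelihood ratio is $N(d^2/2,d^2)$, where $d^2=8\Lambda p^2\|\tilde\theta-m\|^2$.

Let $p^*$ be the largest grid value with $d\le(4L^2)^{-1}$. It exists for large $n$, is $\mathscr G_{1-\beta/2}$-measurable, and satisfies

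$$1/p^*\le8\Lambda+CL^2\Lambda^{1/2}\|\tilde\theta-m\|.\tag{6.4}$$

At $p^*$, the log likelihood ratio exceeds $1/L$ with probability at most $e^{-L^2}$. As in (5.6),

$$E\|T(Y^{p^*})-m\|^2\le e^{1/L}Q+1.\tag{6.5}$$

*Validation.* Start with $t=0$, and visit the vectors $t'=T^\lambda(Y^p)$ in order of decreasing $p$. Let $\bar Y^p=p^{-1}\{W(1)-W(1-p)\}$. This vector is $N(m,p^{-1}I)$, and is independent of all the candidates at values of the grid no smaller than $p$. Replace $t$ by $t'$ if

$$\|\bar Y^p-t\|^2-\|\bar Y^p-t'\|^2>4Lp^{-1/2}\|t-t'\|.$$

With probability at least $1-e^{-L^2}$, for all pairs that can occur, the left side differs from $\|t-m\|^2-\|t'-m\|^2$ by no more than the right side. On that event the argument following (6.2) shows that the final vector satisfies

$$\|\tilde m-m\|\le\|T^\lambda(Y^p)-m\|+8Lp^{-1/2}\qquad\text{for all }\lambda,\ p.$$

Take $T^\lambda=T$ and $p=p^*$, and use (6.3)–(6.5). This gives

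$$E\|\tilde m-m\|^2\le(1+C/L)Q+CL^3\Lambda+CL^5\{\Lambda L(Q+\Lambda)\}^{1/2}.$$

The last term is at most $Q/L+C\Lambda L^{12}$, and the theorem follows. □

**LEMMA 6.1.** *Under* (3.2), *for every value of* $W(1-\beta)$, *the set* $\Theta_{\lambda r}$ *can be covered by at most* $\exp\{C(\beta r+1)L\}$ *Euclidean balls of radius* $4r^{1/2}$ *with centres in* $\Gamma$.

**PROOF.** Define the symmetric convex sets

$$K(a)=\{u+u':\|u\|\le r^{1/2},\ \|u'\|_\infty\le a\},$$

and write $S(\theta)=T^\lambda\{W(1-\beta)+\beta\theta+\beta^{1/2}\omega\}$. Fix $\theta_0$, and let $\theta\in\Theta_{\lambda r}\cap\{\theta_0+2K(a)\}$. Thus $\theta=\theta_0+u+u'$, where $\|u\|^2\le4r$ and $\|u'\|_\infty\le2a$.

By (3.2), $\|S(\theta)-S(\theta_0+u)\|_\infty\le2\Lambda\beta a=a/2$. Hence

$$P_\omega\{S(\theta_0+u)\in\theta+K(a/2)\}\ge\tfrac12.$$

The likelihood ratio between the inputs of $S(\theta_0+u)$ and $S(\theta_0)$ has second moment $\exp(\beta\|u\|^2)$ under the latter law. The Cauchy–Schwarz inequality now gives

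$$P_\omega\{S(\theta_0)\in\theta+K(a/2)\}\ge\tfrac14e^{-4\beta r}.$$

So at most $4e^{4\beta r}$ of the sets $\theta+K(a/2)$ can be pairwise disjoint. For a maximal disjoint collection, the corresponding sets $\theta+2K(a/2)$ cover $\Theta_{\lambda r}\cap\{\theta_0+2K(a)\}$.

Begin with $\Theta_{\lambda r}\subseteq2K(B)$, and repeat this step until $a\le n^{-1/2}$. At most $CL$ steps are needed. The final set $2K(a)$ lies in the Euclidean ball of radius $2r^{1/2}+2\le4r^{1/2}$. □
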